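# A SHORT PROOF OF THE WEIGHTED CENTER THEOREM OF LIAO AND TODD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting the inequalities of a system $l\le A^Tx\le u$ produces a family of ellipsoids containing its solution set. Suppose that this set is bounded and has an interior point, and that no column of $A$ is zero. Liao and Todd proved that the family has a unique member of least volume, that a convex program yields its weights, and that its center is strictly feasible. We derive the whole theorem from one identity and a compactness argument. The identity comes from completing a square, and the sign of its remainder from the arithmetic–geometric mean inequality. The proof takes no derivatives and quotes no theorem of convex analysis. Under the same assumptions we also treat Liao and Todd's second center, and show that their linear programming algorithm based on it reaches an $\varepsilon$-optimal point in finitely many major iterations.

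**Key words.** weighted center, minimum volume ellipsoid, linear inequalities, linear programming

**AMS subject classifications.** 90C05, 90C25

## 1. Introduction and a history of the problem

Our subject is the system

$$\text{(FP)}\qquad l\le A^Tx\le u,$$

in which $A$ is an $n\times m$ matrix of rank $n$, with columns $a_1,\dots,a_m$, and $l<u$. Its solution set is denoted by $P$. The standing hypothesis is that of Liao and Todd [7]:

$$\text{(A1)}\qquad \operatorname{int}(P)\ne\emptyset,\quad\text{and}\quad a_i\neq0\ \text{ for every } i.$$

In §2 we prove the main result of [7], its Theorems 2.7 and 2.14. Under (A1), the problem called Model I is convex and solvable, all its solutions give the same ellipsoid, and the center of this ellipsoid is interior to $P$. That section is complete in itself. Sections 3 and 4 are short supplements on Model II and linear programming, and §5 compares the proofs.

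Burrell and Todd [4] represented the ellipsoids of the ellipsoid method by weighted sums of quadratic inequalities, one for each pair of bounds. Liao and Todd [7] then minimized the volume over all the weights at once. They gave four separate arguments: Hessians for convexity, recession directions for existence, the Karush–Kuhn–Tucker conditions for feasibility, and a comparison of polynomial coefficients for uniqueness. More recently, Todd [11] studied coordinate descent on the logarithm of the volume and on a convex upper bound for it.

The same construction is used in control theory to enclose an intersection of ellipsoids; see Durieu, Walter, and Polyak [5]. Wang, Shen, and Zhu [12] show that optimizing its weights is equivalent to the semidefinite relaxation of Boyd et al. [2]. This gives another route to a convex problem. To reach the theorem along it, one would need the reformulation, the strict concavity of $\log\det$, and a further argument locating the center. We know of no complete proof in the literature other than the one in [7].

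The ingredients used here are classical. Comparing a trace with a determinant through the arithmetic–geometric mean inequality is standard in the theory of extremal ellipsoids and optimal designs; see Ball [1], Kiefer and Wolfowitz [6], and Todd [10]. The remainder in our identity is a Bregman distance [3], and Pronzato, Wynn, and Zhigljavsky [9] study such distances for design criteria. Our limiting argument is a simple case of Minty's device [8]. What we add is the observation that the remainder for Model I has a closed form which measures both the change of center and the change of shape. Convexity, uniqueness, and feasibility can all be read from it.

## 2. Model I and its center

Let $e$ be the vector of ones, $e_i$ the $i$th unit vector, and $r:=(l+u)/2$. Define $q(x)\in R^m$ by

$$q_i(x):=(a_i^Tx-l_i)(u_i-a_i^Tx).$$

Then $P=\{x:q(x)\ge0\}$ and, because no $a_i$ vanishes, $\operatorname{int}(P)=\{x:q(x)>0\}$. For weights $d\in R^m$ put $D:=\operatorname{diag}(d)$ and

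$$M(d):=ADA^T=\sum_i d_ia_ia_i^T,\qquad \mathcal D:=\{d\ge0: M(d)\text{ is nonsingular}\}.$$

On $\mathcal D$ the matrix $M(d)$ is positive definite. Hence $\mathcal D$ is convex and is preserved by adding nonnegative vectors; it also contains $e$. The following functions are continuous on $\mathcal D$:

$$x_c(d):=M(d)^{-1}ADr,\qquad f(d):=x_c(d)^TM(d)x_c(d)-l^TDu,\qquad h(d):=(\det M(d))^{-1/n}.$$

Write $\|y\|_d^2:=y^TM(d)y$. Completing the square in $d^Tq(x)=-x^TM(d)x+2x^TADr-l^TDu$ gives

$$d^Tq(x)=f(d)-\|x-x_c(d)\|_d^2. \tag{1}$$

Thus $P$ lies in the ellipsoid

$$E(d):=\{x:d^Tq(x)\ge0\}=\{x:\|x-x_c(d)\|_d^2\le f(d)\},$$

whose volume is $(f(d)h(d))^{n/2}$ times that of the unit ball. Model I is the problem

$$(\mathrm P_{f+h})\qquad \min\{F(d):=f(d)+h(d)\ :\ d\in\mathcal D\}.$$

### 2.1. An identity for $F$

For $d\in\mathcal D$ define $g(d)\in R^m$ by

$$g_i(d):=q_i(x_c(d))-\frac{h(d)}{n}\,a_i^TM(d)^{-1}a_i .$$

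This is the expression for $\nabla F$ found in [7], but we use it only as the definition of a continuous function.

**LEMMA 2.1.** *For all $d,p\in\mathcal D$,*

$$F(p)\ge F(d)+g(d)^T(p-d), \tag{2}$$

*and equality forces $x_c(p)=x_c(d)$ and $M(p)=M(d)$.*

*Proof.* The matrix $S:=M(d)^{-1/2}M(p)M(d)^{-1/2}$ is symmetric and positive definite. The arithmetic and geometric means of its eigenvalues are

$$\alpha:=\frac{\operatorname{tr}S}{n}=\frac1n\sum_ip_i\,a_i^TM(d)^{-1}a_i,\qquad \beta:=(\det S)^{1/n}=\frac{h(d)}{h(p)}.$$

Applying (1) with weights $p$ at the point $x_c(d)$, we get

$$g(d)^Tp=f(p)-\|x_c(d)-x_c(p)\|_p^2-\alpha h(d).$$

For $p=d$ this reads $g(d)^Td=f(d)-h(d)$. Therefore

$$F(p)-F(d)-g(d)^T(p-d)=\|x_c(d)-x_c(p)\|_p^2+h(d)\Big(\alpha+\frac1\beta-2\Big). \tag{3}$$

Now $\alpha+1/\beta\ge\beta+1/\beta\ge2$. Equality in the first step makes the eigenvalues equal, and equality in the second makes their common value 1. So the right side of (3) is nonnegative, and it vanishes only if the centers agree and $S=I$. □

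### 2.2. Properties of $(\mathrm P_{f+h})$

**THEOREM 2.2** (Liao and Todd). *Assume* (A1). *Then*

(i) $(\mathrm P_{f+h})$ *is a convex program;*

(ii) *it has an optimal solution;*

(iii) $x_c(d^*)\in\operatorname{int}(P)$ *for every optimal solution $d^*$;*

(iv) $x_c(d^*)$ *and $E(d^*)$ are the same for all optimal solutions $d^*$.*

*Proof.* (i) Let $d=(1-t)p+tp'$ with $p,p'\in\mathcal D$ and $0<t<1$. Add the inequalities (2) for $p$ and $p'$ with multipliers $1-t$ and $t$. The linear terms cancel, leaving

$$(1-t)F(p)+tF(p')\ge F(d). \tag{4}$$

(ii) Fix $\hat x\in\operatorname{int}(P)$ and let $\delta:=\min_iq_i(\hat x)>0$. By (1),

$$f(d)\ge d^Tq(\hat x)\ge\delta\,e^Td>0\qquad(d\in\mathcal D). \tag{5}$$

On the nonempty set $L:=\{d\in\mathcal D:F(d)\le F(e)\}$ we thus have $e^Td\le F(e)/\delta$ and $\det M(d)\ge F(e)^{-n}$. The first bound makes $L$ bounded. The second keeps its limit points in $\mathcal D$, where $F$ is continuous, so $L$ is closed. Hence $F$ attains its minimum.

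(iii) For $t>0$, use (2) with $p=d^*$ and $d=d^*+te_i$:

$$t\,g_i(d^*+te_i)\ge F(d^*+te_i)-F(d^*)\ge0 .$$

Dividing by $t$ and letting $t\downarrow0$ gives $g_i(d^*)\ge0$. That is, for every $i$,

$$q_i(x_c(d^*))\ge\frac{h(d^*)}{n}\,a_i^TM(d^*)^{-1}a_i>0.$$

(iv) If $p$ and $p'$ are optimal, then (4) is an equality, and so are both inequalities that were added to obtain it. Lemma 2.1 gives $x_c(p)=x_c(d)=x_c(p')$ and $M(p)=M(d)=M(p')$. Then $h$, and with it $f=F-h$, takes the same value at $p$ and $p'$. Hence $E(p)=E(p')$. □

The statement about volumes follows by the scaling argument of [7, Corollaries 2.8 and 2.9], which we include for completeness.

**COROLLARY 2.3.** *Assume* (A1). *The minimizers of $fh$ over $\mathcal D$ are exactly the positive multiples of the solutions of $(\mathrm P_{f+h})$. Consequently the family $\{E(d):d\in\mathcal D\}$ has a unique member of least volume, and its center lies in $\operatorname{int}(P)$.*

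*Proof.* For $t>0$ we have $F(td)=tf(d)+h(d)/t$. Since $f(d)>0$ by (5),

$$2\sqrt{f(d)h(d)}=\min_{t>0}F(td)\ge\min_{\mathcal D}F,$$

with equality exactly when a positive multiple of $d$ minimizes $F$. As $E(td)=E(d)$, Theorem 2.2 gives the rest. □

## 3. Model II and its center

The second model of [7] is

$$(\mathrm P_{f+B})\qquad\min\Big\{G(d):=f(d)+\sum_i\frac1{d_i}\ :\ d>0\Big\}.$$

Put $\tilde g_i(d):=q_i(x_c(d))-d_i^{-2}$. Applying (1) at $x_c(d)$, once with weights $p>0$ and once with weights $d>0$, gives the analogue of (3):

$$G(p)-G(d)-\tilde g(d)^T(p-d)=\|x_c(d)-x_c(p)\|_p^2+\sum_i\frac{(p_i-d_i)^2}{p_id_i^2}. \tag{6}$$

For fixed $d$ the right side is $O(\|p-d\|^2)$ as $p\to d$, because $x_c$ is smooth. Thus $\tilde g=\nabla G$.

**THEOREM 3.1** (cf. [7, Theorem 3.1]). *Assume* (A1). *Then $G$ is strictly convex, the set $\{d>0:G(d)\le G(e)\}$ is compact, and $G$ has a unique minimizer $d^*$. Moreover, $q_i(x_c(d^*))=(d_i^*)^{-2}$ for all $i$, so $x_c(d^*)\in\operatorname{int}(P)$.*

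*Proof.* The right side of (6) is positive for $p\ne d$, so the averaging that gave (4) now gives strict convexity. By (5), the level set lies in the box $1/G(e)\le d_i\le G(e)/\delta$, on which $G$ is continuous. It is therefore compact, and a minimizer exists. This minimizer is unique by strict convexity, and $\tilde g$ vanishes there. □

## 4. Linear programming via the second center

Let $c\neq0$ and $z^*:=\min\{c^Tx:x\in P\}$. The following scheme includes the sliding objective method of [7, Algorithm 4.2].

**ALGORITHM 4.1.**

- *Initialization.* Choose $x^0\in P$ and a number $l_0<z^*$.
- *For $k=0,1,\dots$, while $x^k$ is not optimal:* Put $z_k:=c^Tx^k$, and append $l_0\le c^Tx\le z_k$ to (FP) as constraint 0. Let $q^k,x_c^k,f^k,G^k$ refer to this system. Find weights $d^k>0$, with center $x^{k+1}:=x_c^k(d^k)$, such that

$$G^k(d^k)\le G^k(e),\qquad q_i^k(x^{k+1})\ge\frac1{2(d_i^k)^2}\quad(i=0,\dots,m). \tag{7}$$

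When (A1) holds and $x^k$ is not optimal, the enlarged system also satisfies (A1). By Theorem 3.1, the minimizer of $G^k$ then satisfies (7); this is the exact version of the method in [7]. The relaxed version there accepts a point of the level set with $\|\nabla G^k\|\le1/(2\bar d^{\,2})$, where $\bar d$ bounds the weights. Such a point satisfies (7) as well, by the formula for $\tilde g$.

**THEOREM 4.1** (cf. [7, Theorem 4.5]). *Assume* (A1), *and let $\varepsilon>0$. After finitely many major iterations, Algorithm* 4.1 *produces $x^k\in P$ with $c^Tx^k\le z^*+\varepsilon$.*

*Proof.* By (7), all iterates lie in $P$ and $z_{k+1}<z_k$. Suppose that $z_k>z^*+\varepsilon$ for all $k$. Since $\operatorname{int}(P)$ is dense in $P$, it contains a point $\hat x$ with $c^T\hat x<z^*+\varepsilon$. There is then a single $\delta>0$ with $q_i^k(\hat x)\ge\delta$ for all $i$ and $k$. Also $G^k(e)$ is a continuous function of $z_k\in[z^*,z_0]$, so it is at most some constant $C$. As in (5), $\delta d_0^k\le f^k(d^k)\le C$. The case $i=0$ of (7) now gives

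$$(z_{k+1}-l_0)(z_k-z_{k+1})\ge\frac{\delta^2}{2C^2}\qquad\text{for all }k.$$

But the bounded decreasing sequence $z_k$ converges, so the left side tends to zero, a contradiction. □

## 5. Summary and conclusions

Theorem 2.2 has the hypotheses and all the conclusions of Theorems 2.7 and 2.14 of [7]. Table 1 shows what each proof uses.

TABLE 1. *The two proofs of the main theorem.*

| Conclusion | Proof in [7] | Proof in §2 |
|---|---|---|
| Convexity | Derivatives of the inverse and determinant, two Hessians, the Schur product theorem | Average (2) |
| Existence | A closed convex extension, the Cauchy–Binet formula, a theorem on recession directions | Compactness, from (5) |
| Interior center | The gradient and the Karush–Kuhn–Tucker conditions | Apply (2) at $d^*+te_i$ |
| Uniqueness | Two lemmas and two propositions, treating shape and center separately | The equality case of (2) |

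Completing the square also handles Model II. In §4 it replaces the volume reduction estimates of [7] by a direct lower bound on the decrease of the objective.

Two matters lie outside this paper.

(1) Theorem 4.1 counts major iterations only. We have not reexamined the analyses in [7] of the coordinate descent and Newton methods that compute the weights.

(2) The constants $\delta$ and $C$ in §4 depend on the data, and $\delta$ also on $\varepsilon$. The argument gives no polynomial bound, so it does not answer the question in [7] of whether the Newton approach runs in polynomial time.
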